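\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\ZZ}{\mathbf{Z}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}

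\begin{document}

\title{\bf Asymptotic normality of the multi-response Azadkia \& Chatterjee
rank correlation for arbitrary distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ansari and Fuchs extended Azadkia \& Chatterjee's rank correlation to a measure
$T$ of the dependence of a response vector $\YY$ on a predictor vector $\XX$.
They proved that its nearest neighbor estimator $T_n$ is asymptotically normal
for continuous distributions, under a correlation condition and two moment
conditions on the estimator itself, and they left the permutation invariant
version $\overline T_n$ open. We show that none of these conditions is needed.
For every distribution with non-degenerate response components, $T_n$ and
$\overline T_n$ have variance of exact order $1/n$ if and only if $\YY$ is not a
function of $\XX$. In that case both satisfy a Berry--Esseen bound of the optimal
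order $n^{-1/2}$. Its constant depends only on the dimensions and on how far the
dependence measure and the largest response atom are from $1$. We also construct
a variance estimator that is consistent with the same uniformity. The key step is
a distribution-free lower bound for the variance of signed combinations of
nearest neighbor statistics built on different graphs.
\end{abstract}

\noindent{\it Keywords:} Berry--Esseen bound, iterated jackknife, measure of
predictability, nearest neighbor graph, variance lower bound

\section{Introduction}

When several outcomes $\YY=(Y_1,\dots,Y_q)$ are regressed on predictors
$\XX=(X_1,\dots,X_p)$, one would like to know, before choosing a model, how much
of $\YY$ is determined by $\XX$. For a single response, an answer is given by
\[
 \xi(Y,\XX)=\frac{\int\Var(P(Y\ge y\mid\XX))\de P^Y(y)}
                 {\int\Var(\1\{Y\ge y\})\de P^Y(y)},
\]
which goes back to \cite{DSS,Cha21} and for which Azadkia and Chatterjee
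\cite{AC} found a strongly consistent nearest neighbor estimator $\xi_n$.
Ansari and Fuchs \cite{AF} extended $\xi$ to response vectors by
\begin{equation}\label{eq:T}
 T(\YY,\XX)=1-\frac{q-\sum_{i=1}^q\xi(Y_i,(\XX,Y_{i-1},\dots,Y_1))}
                   {q-\sum_{i=2}^q\xi(Y_i,(Y_{i-1},\dots,Y_1))}.
\end{equation}
By \cite[Theorem 2.1]{AF}, $T$ lies in $[0,1]$, vanishes exactly under
independence, and equals $1$ exactly when $\YY$ is \emph{perfectly dependent} on
$\XX$, that is, almost surely a measurable function of $\XX$. Averaging over all
orderings of the responses gives a permutation invariant measure $\overline T$.
Replacing $\xi$ by $\xi_n$ gives estimators $T_n=1-(q-\Lambda_n)/(q-\alpha_n)$
and $\overline T_n$, where $\Lambda_n$ and $\alpha_n$ estimate the two sums in
\eqref{eq:T}.

The main theorem of Ansari and Fuchs \cite[Theorem 3.3]{AF} states that
$(T_n-\E T_n)/\sqrt{\Var(T_n)}$ is asymptotically standard normal for $q>1$ if
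$\YY$ is not perfectly dependent on $\XX$ and, in addition,
\begin{enumerate}[({C}1)]
\item $(\XX,\YY)$ has a continuous distribution function,
\item some $Y_i$ with $i\ge2$ is not perfectly dependent on $(Y_1,\dots,Y_{i-1})$,
\item $\limsup_n\Cor(\Lambda_n,\alpha_n)<1$,
\item the standardized versions of $\Lambda_n$ and $\alpha_n$ have bounded moments
of some order greater than $2$.
\end{enumerate}
Conditions (C3) and (C4) concern the sampling distribution that one wants to
approximate. In \cite[Remark 3.4]{AF}, three matters are left open: removing
(C3) and (C4), treating $\overline T_n$, and estimating the variance consistently.
We settle all three.
\begin{enumerate}[(1)]
\item Conditions (C1)--(C4) can all be dropped, for $T_n$, for $\overline T_n$
and for any other average over orderings. Discrete, mixed and singular
distributions are allowed. The one remaining condition is necessary for
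fluctuations of order $n^{-1/2}$ (Corollary \ref{cor:main}).
\item The normal approximation has Kolmogorov error $O(n^{-1/2})$, uniformly over
classes of distributions that involve no smoothness or tail assumption
(Theorem \ref{thm:main}). The order cannot be improved
(Proposition \ref{prop:sharp}).
\item An explicit statistic estimates $n\Var(T_n)$, or $n\Var(\overline T_n)$,
with error $O(n^{-1/2}\log^3n)$, uniformly over the same classes. This yields a
studentized limit theorem (Theorem \ref{thm:var}).
\end{enumerate}
Subsection \ref{sec:comp} compares these results with earlier work. The proofs
are in Sections \ref{sec:proof} and \ref{sec:proofvar}.

Throughout, $p,q\ge1$ are arbitrary, no component of $\YY$ is almost surely
constant, and $\ZZ_1,\ZZ_2,\dots$ are i.i.d.\ copies of $\ZZ=(\XX,\YY)$. We write
$[n]=\{1,\dots,n\}$, $\|\cdot\|_s$ for the $L^s$ norm and $\Phi$ for the standard
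normal distribution function.

\section{Estimation}

\subsection{The Estimators}

For a scalar response, the estimator of \cite{AC} is
\[
 \xi_n=\frac{\sum_{k=1}^n(n\min\{R_k,R_{N(k)}\}-L_k^2)}{\sum_{k=1}^nL_k(n-L_k)}.
\]
Here $R_k$ and $L_k$ count the responses that are at most and at least the $k$th
one, and $N(k)$ is the index of the Euclidean nearest neighbor of the $k$th
predictor. Distance ties are broken uniformly at random, independently for each
$k$ and each evaluation of $\xi_n$. If all observed responses coincide, we put
$\xi_n=1$.

For a probability vector $w=(w_\sigma)$ on the permutations of $[q]$, let
\[
 T^w=\sum_\sigma w_\sigma T(\YY_\sigma,\XX),\qquad
 T_n^w=\sum_\sigma w_\sigma T_n(\YY_\sigma,\XX),\qquad
 \YY_\sigma=(Y_{\sigma_1},\dots,Y_{\sigma_q}).
\]
This covers $T_n$, $\overline T_n$ and the cyclic averages suggested in \cite{AF}.

We index the $m=q!\,(2q-1)$ occurrences of $\xi_n$ in $T_n^w$ by $t\in\cT$. Those
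in the numerator and the denominator of the fraction for $\sigma$ form the sets
$\cT_\sigma^+$ and $\cT_\sigma^-$. Term $t$ has a response $Y^t$, with
distribution function $F_t$, and a predictor vector $\ZZ^t$. Both consist of
coordinates of $\ZZ$, and $y^t,\zz^t$ denote the same coordinates of a point
$\zz$. Let $N_{t,r}(k)$ be the index of the $r$th nearest neighbor of $\ZZ_k^t$
among the other predictors, and let $N_t=N_{t,1}$. Let $\cK_{t,r}(k)$ be the set
of indices of the $r$ nearest neighbors (all other indices if there are fewer
than $r$). Put
\[
 A_t=\frac1{n^2}\sum_{k,l}\1\{Y^t_{N_t(k)}<Y^t_l\le Y^t_k\},\qquad
 B_t=\frac1{n^3}\sum_{j,k,l}\1\{Y^t_j<Y^t_k\le Y^t_l\},
\]
and $\bS=((A_t)_t,(B_t)_t)\in[0,1]^{2m}$. Since $\sum_kL_k=\sum_kR_k$, term $t$
satisfies $1-\xi_n=A_t/B_t$ if $B_t>0$. Hence, if all $B_t$ are positive,
\begin{equation}\label{eq:Psi}
 1-T_n^w=\Psi(\bS),\qquad
 \Psi(a,b)=\sum_\sigma w_\sigma\frac{Q_\sigma^+}{1+Q_\sigma^-},\qquad
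 Q_\sigma^\pm=\sum_{t\in\cT_\sigma^\pm}\frac{a_t}{b_t}.
\end{equation}

\subsection{Asymptotic Normality}

For a random variable $F$ with positive finite variance, write
\[
 d_{\mathrm K}(F)=\sup_{x\in\R}\Big|P\Big(\frac{F-\E F}{\sqrt{\Var(F)}}\le x\Big)-\Phi(x)\Big|.
\]

\begin{theorem}[Uniform normal approximation]\label{thm:main}
Let $\delta\in(0,1)$. There are $c,C,n_0>0$, depending only on $p,q,\delta$, such
that the following holds. For every $w$, every distribution of $(\XX,\YY)$ with
\begin{equation}\label{eq:class}
 \max_{i\in[q]}\sup_{y\in\R}P(Y_i=y)\le1-\delta
 \qquad\text{and}\qquad T^w\le1-\delta,
\end{equation}
and every $n\ge n_0$,
\[
 c\le n\Var(T_n^w)\le C\qquad\text{and}\qquad d_{\mathrm K}(T_n^w)\le\frac C{\sqrt n}.
\]
\end{theorem}

For a fixed distribution, this leads to a dichotomy.

\begin{corollary}[Asymptotic normality]\label{cor:main}
Fix $w$ and any distribution of $(\XX,\YY)$ with non-degenerate response
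components.
\begin{enumerate}[(i)]
\item If $\YY$ is not perfectly dependent on $\XX$, then
$\Var(T_n^w)\asymp1/n$ and $d_{\mathrm K}(T_n^w)=O(n^{-1/2})$.
\item If $\YY$ is perfectly dependent on $\XX$, then $n\Var(T_n^w)\to0$.
\end{enumerate}
\end{corollary}

\begin{proposition}[Optimality of the rate]\label{prop:sharp}
For all $p,q$ and $w$, some distribution satisfies \eqref{eq:class} with
$\delta=1/2$ and $\liminf_n\sqrt n\,d_{\mathrm K}(T_n^w)>0$.
\end{proposition}

Corollary \ref{cor:main} cannot be obtained by verifying (C3), because that
condition may fail.

\begin{example}
Let $p=1$, $q=2$ and $X=Y_1$, where $Y_1,Y_2$ are independent and uniform on
$[0,1]$. Then $T=1/2$, and (C1) and (C2) hold. The nearest neighbor graphs of
$(X,Y_1)$ and $Y_1$ coincide, so $\Lambda_n=\xi_n(Y_1,X)+\alpha_n$. By Corollary
\ref{cor:main} for a single response, $n\Var(\xi_n(Y_1,X))\to0$ and
$\liminf_nn\Var(\alpha_n)>0$. Thus $\Cor(\Lambda_n,\alpha_n)\to1$.
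\end{example}

\begin{remark}
\begin{enumerate}[(i)]
\item The main difficulty is the lower bound for the variance. After
linearization, the statistics $A_t$ enter with both signs. Their graphs may
coincide, overlap or be unrelated, so cancellation has to be excluded. For
$\overline T_n$, there is also no ordering of the responses along which one could
condition successively, as is done for $\Lambda_n$ and $\alpha_n$ in \cite{AF}.
\item We exclude cancellation by looking at the \emph{mean}. The summand $1$ in
the denominator of \eqref{eq:Psi} makes the mean of the graph part of the
linearization positive. Hence inserting an observation increases this part with
positive probability. Also with positive probability, all neighbors affected by
the insertion, in all graphs at once, have almost the same responses as the new
observation, and then the graph part hardly changes. The effect of an insertion
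is therefore random, and this forces a variance of order $1/n$.
\end{enumerate}
\end{remark}

\subsection{Variance Estimation}\label{sec:varest}

Given kernels $\varphi_t(\zz,\tilde\zz)$, $t\in\cT$, and a function $h(\zz)$, put
\[
 e_{t,r}(k)=\varphi_t(\ZZ_k,\ZZ_{N_{t,r+1}(k)})-\varphi_t(\ZZ_k,\ZZ_{N_{t,r}(k)}),
 \qquad0\le r\le n-1,
\]
where a term with a neighbor of order $0$ or $n$ is read as zero. For
$I\subseteq[n]$ with $|I|=r\ge1$, let
\begin{equation}\label{eq:lambda}
 \lambda_I=\sum_t\Big(\sum_{k:\,\cK_{t,r}(k)=I}e_{t,r}(k)
 -\sum_{k:\,\{k\}\cup\cK_{t,r-1}(k)=I}e_{t,r-1}(k)\Big)
 -\1\{r=1\}\sum_{i\in I}h(\ZZ_i).
\end{equation}
For each $r$, at most $2mn$ of these numbers are nonzero. With
$\bar\lambda=n^{-1}\sum_i\lambda_{\{i\}}$, define
\[
 J_1=\frac1n\sum_i(\lambda_{\{i\}}-\bar\lambda)^2,\qquad
 J_r=\frac1n\sum_{|I|=r}\lambda_I^2\quad(r\ge2).
\]
Let $\hat F_t$ be the empirical version of $F_t$. Let $\hat\theta_t$ and
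$\hat\theta_t'$ be the partial derivatives of $\Psi$ with respect to $a_t$ and
$b_t$ at $\bS$, and set
\begin{align*}
 \hat H_t(y)&=\frac1n\sum_k\1\{Y^t_{N_t(k)}<y\le Y^t_k\},\\
 \hat g_t(y)&=\iint\big(\1\{y<u\le v\}+\1\{u<y\le v\}+\1\{u<v\le y\}\big)
 \de\hat F_t(u)\de\hat F_t(v).
\end{align*}
Denote by $\hat J_r$ the value of $J_r$ for
\begin{equation}\label{eq:hat}
 \hat\varphi_t(\zz,\tilde\zz)=\hat\theta_t\big(\hat F_t(y^t)-\hat F_t(\tilde y^t)\big)_+,
 \qquad
 \hat h(\zz)=\sum_t\big(\hat\theta_t\hat H_t(y^t)+\hat\theta_t'\hat g_t(y^t)\big).
\end{equation}
With $K=\lceil\log_2n\rceil$ and $\omega_r=2^{-K}\sum_{j=r}^K\binom Kj$, our
estimator is
\[
 \hat v_n=\max\Big\{\frac1n,\ \sum_{r=1}^K(-1)^{r+1}\omega_r\hat J_r\Big\}.
\]
If some $B_t$ vanishes, we put $\hat v_n=1$. The estimator uses only the response
ranks and the $K+1$ nearest neighbors of each observation.

\begin{theorem}[Studentization]\label{thm:var}
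Under \eqref{eq:class}, for all $s\ge1$, $\varepsilon\in(0,1/2)$ and $n\ge n_0$,
\begin{gather*}
 \|\hat v_n-n\Var(T_n^w)\|_s\le C_s\frac{\log^3n}{\sqrt n},\\
 \sup_{x\in\R}\Big|P\Big(\frac{\sqrt n\,(T_n^w-\E T_n^w)}{\sqrt{\hat v_n}}\le x\Big)-\Phi(x)\Big|
 \le C_\varepsilon n^{-1/2+\varepsilon}.
\end{gather*}
Apart from the indicated dependence on $s$ or $\varepsilon$, the constants depend
only on $p,q,\delta$.
\end{theorem}

\subsection{Comparison with Related Results}\label{sec:comp}

For $q>1$, the theorem of Ansari and Fuchs is the only earlier central limit
theorem for $T_n$ that we know of, and we know of none for $\overline T_n$. For
$q=1$, Lin and Han \cite{LH} proved asymptotic normality, the variance dichotomy
and the consistency of a variance estimator, for a fixed continuous distribution
function. In that case our results add arbitrary distributions, uniformity and
rates. Gao, Han and Li \cite{GHL} obtained a closed-form limiting variance for
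$\xi_n$, as well as a central limit theorem with variance estimation for the
conditional coefficient of \cite{AC}. They assume that the predictors have a
density that is continuous on its support. Kroll \cite{Kroll} dispenses with
continuity for Chatterjee's bivariate statistic. Huang, Li and Wang \cite{HLW}
propose a different multi-response coefficient and prove its asymptotic normality
under independence, for arbitrary laws of predictor and response. Their
normalizing variance fails to converge for a Cantor distributed predictor
\cite[Theorem 7]{HLW}, and we do not claim that $n\Var(T_n^w)$ converges.

Several of our tools are adapted from earlier work. The cone argument is Stone's
\cite{Stone}. Lemma \ref{lem:BE} is a variant of the method of Chatterjee
\cite{Cha08} and Lachi\`eze-Rey and Peccati \cite{LRP}, with the monotonicity
argument of Shao and Zhang \cite{SZ19,SZ25}. The form of the H\'ajek
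representation is due to Lin and Han \cite{LH}. Variance bounds from a random
insertion cost go back to Penrose and Yukich \cite{PY}, and inequality
\eqref{eq:reverse} is the product space version of the reverse Poincar\'e
inequality of Schulte and Trapp \cite{ST}. The estimator $\hat v_n$ applies Euler
summation to an empirical version of the iterated jackknife expansion of the
variance \cite{Hou,BH}. The main new ingredient is Step 3 below, which shows that
the insertion cost is random under every distribution in \eqref{eq:class}.

\section{Proofs of Theorem \ref{thm:main}, Corollary \ref{cor:main} and
Proposition \ref{prop:sharp}}\label{sec:proof}

The letters $c,C$ denote positive constants that depend only on $p,q,\delta$ and
may change from line to line. Constants $C_s$ may also depend on $s$. The sample
size is always at least a suitable $C$. We assume the first condition in
\eqref{eq:class} throughout. Within Steps 1--3, the second is needed only for
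Lemma \ref{lem:mean} and Proposition \ref{prop:lower}.

\medskip\noindent\emph{Tie-breaking.}
For $k,l\in[n+1]$, let $U_{kl},U'_{kl}$ be independent, uniform on $[0,1)^{\cT}$
and independent of the data. Put
\[
 \zeta_k=(\ZZ_k,(U_{kl},U'_{kl})_{l}),\qquad V_{kl}=U_{kl}+U'_{lk}\pmod 1.
\]
The \emph{$t$-order of $k$} sorts the indices $l\ne k$ lexicographically by
$(\|\ZZ_k^t-\ZZ_l^t\|,V_{kl}^t)$. This realizes the random tie-breaking and
defines neighbors within every subsample $I\subseteq[n+1]$. Unless stated
otherwise, the sample is $[n]$. The $\zeta_k$ are independent, the sorting key of
$(k,l)$ depends only on $\zeta_k$ and $\zeta_l$, and the law of the whole array is
invariant under relabeling. Addition modulo $1$ ensures the following property.
\begin{itemize}
\item[(P)] For distinct $k,k'\notin I$, the families
$(\ZZ_k,(V_{kl},V_{lk})_{l\in I})$ and $(\ZZ_{k'},(V_{k'l},V_{lk'})_{l\in I})$
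are i.i.d.\ and independent of $(\zeta_l)_{l\in I}$.
\end{itemize}

Let $\E_i$ integrate out $\zeta_i$. Let $\zeta'$ be an independent copy of
$\zeta=(\zeta_1,\dots,\zeta_n)$, let $\zeta^I$ arise from $\zeta$ by replacing
$\zeta_i$ with $\zeta_i'$ for $i\in I$, and put
\[
 \Delta_iF=F(\zeta)-F(\zeta^{\{i\}}),\qquad
 \Delta_{ij}F=F(\zeta)-F(\zeta^{\{i\}})-F(\zeta^{\{j\}})+F(\zeta^{\{i,j\}}).
\]
If $F^{(i)}$ does not involve $\zeta_i$, then
$\|F-\E_iF\|_s\le2\|F-F^{(i)}\|_s$. Burkholder's inequality for the Doob
martingale of $F$ therefore gives
\begin{equation}\label{eq:burk}
 \|F-\E F\|_s^2\le C_s\sum_i\|F-F^{(i)}\|_s^2,\qquad s\ge2.
\end{equation}
For $s=2$, this is the Efron--Stein inequality up to a constant.

\medskip\noindent\emph{Truncation.}
If $y$ is the lower $\delta/2$-quantile of $Y^t$, then $P(Y^t\le y)$ and
$P(Y^t>y)$ are both at least $\delta/2$. Hence
\begin{equation}\label{eq:bstar}
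 b_t^*:=\int\Var(\1\{Y^t\ge u\})\de F_t(u)=P(Y_1^t<Y_2^t\le Y_3^t)\ge\delta^3/16.
\end{equation}
Put $b_0=\delta^3/64$ and $\mathcal B=[0,1]^m\times[b_0,1]^m$. We have
$|\E B_t-b_t^*|\le3/n$ and $|\Delta_iB_t|\le3/n$. Thus $\E\bS\in\mathcal B$, and
$P(\bS\notin\mathcal B)\le Ce^{-cn}$ by the bounded differences inequality.
Multiplying $\Psi$ by a smooth cutoff gives a function $\tilde\Psi$ on $\R^{2m}$
that equals $\Psi$ near $\mathcal B$ and is bounded by $C$ together with its first
and second derivatives. Let $W=n\tilde\Psi(\bS)$. Then
\begin{equation}\label{eq:trunc}
 P\big(W\ne n(1-T_n^w)\big)\le Ce^{-cn},\qquad|W|+|n(1-T_n^w)|\le Cn^4.
\end{equation}
In particular, the means and the variances of these two variables differ by at
most $Ce^{-cn}$.

\bigskip\noindent
{\bf Step 1: Normal approximation in terms of the variance.}
Call $F=F(\zeta)$ \emph{stable} if
\[
 \|\Delta_iF\|_s+\Big\|\sum_{j\ne i}|\Delta_{ij}F|\Big\|_s\le C_s
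 \qquad\text{for all $i\in[n]$ and $s\ge1$.}
\]
By \eqref{eq:burk}, a stable statistic satisfies $\|F-\E F\|_s\le C_s\sqrt n$.
Let $\deg_{t,r}(i)=\#\{k:i\in\cK_{t,r}(k)\}$. Cover $\R^{p+q}\setminus\{0\}$ by
$\gamma=\gamma(p+q)$ cones, in each of which any two vectors form an angle smaller
than $\pi/3$.

\begin{lemma}[Degrees]\label{lem:deg}
In every subsample, and for any fixed values of the observations,
\[
 \E\deg_{t,r}(i)\le(\gamma+1)r,\qquad\E\exp(\deg_{t,r}(i))\le e^{(\gamma+2)r}.
\]
In particular, $\|\deg_{t,r}(i)\|_s\le C_sr$.
\end{lemma}

\begin{proof}
If $x,y$ lie in one cone and $0<\|y\|\le\|x\|$, then $\|x-y\|<\|x\|$. Among any
$r+1$ indices $k$ with $\ZZ_k^t-\ZZ_i^t$ in one cone, the one farthest from $i$ is
therefore strictly closer to the other $r$ than to $i$. So indices with
$\ZZ_k^t\ne\ZZ_i^t$ contribute at most $\gamma r$. If $a$ indices $k\ne i$ have
$\ZZ_k^t=\ZZ_i^t$, each of them contributes independently with probability
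$\min\{1,r/a\}$. Their contribution is binomial with mean at most $r$, and its
exponential moment is at most $e^{(e-1)r}$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stable}
The statistics $nA_t$, $nB_t$ and $W$ are stable. So is
$\sum_kf(\ZZ_k,\ZZ_{N_{t,1}(k)},\ZZ_{N_{t,2}(k)})$ for every measurable $f$ with
$|f|\le C$. Moreover, $\|\sup_y|\Delta_i\hat H_t(y)|\|_s\le C_s/n$.
\end{lemma}

\begin{proof}
Let $\cN_k$ consist of $k$ and of all $i$ such that $i\in\cK_{t,3}(k)$ holds in
$\zeta^I$ for some $t$ and some $I\subseteq\{i,k\}$. Replacing a third observation
moves $i$ by at most one position in the $t$-order of $k$. So if $i\notin\cN_k$,
then for any $j\ne i$ and $I\subseteq\{i,j\}$, the index $i$ is not among the two
nearest neighbors of $k$ in $\zeta^I$. Consequently, the $k$th summand $f_k$
satisfies $\Delta_if_k=0$ unless $i\in\cN_k$, and $\Delta_{ij}f_k=0$ unless
$i,j\in\cN_k$. Put
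\[
 o_k=|\cN_k|,\qquad d_i=\#\{k:i\in\cN_k\},\qquad x_i=\sum_{k:\,i\in\cN_k}o_k.
\]
We claim that these variables are bounded by $C_s$ in $L^s$ for every integer
$s\ge1$.

Fix $t$ and one of the four choices of whether $\zeta_i$ and $\zeta_k$ are
replaced. For $k\ne i$, let $E_{ki}$ be the event that $i\in\cK_{t,3}(k)$ after
this replacement. Suppose that $E_{k_1i},\dots,E_{k_si}$ occur for distinct
$k_1,\dots,k_s$, and make all the corresponding replacements at once. In the
resulting sample, which has the law of $\zeta$, we have $i\in\cK_{t,s+2}(k_a)$ for
every $a$. Summation over $(k_1,\dots,k_s)$ bounds the $s$th factorial moment of
$\sum_k\1_{E_{ki}}$ by $\E\deg_{t,s+2}(i)^s$. In the same way, the $s$th factorial
moment of $\sum_i\1_{E_{ki}}$ is at most $(s+2)^s$. This proves the claim for
$d_i$ and $o_k$. For $x_i$, it follows from exchangeability and
\[
 \sum_ix_i^s\le\sum_{i,k:\,i\in\cN_k}d_i^{s-1}o_k^s\le\sum_id_i^{2s}+\sum_ko_k^{2s}.
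\]

For $F=\sum_kf_k$ we now have $|\Delta_iF|\le Cd_i$ and
$\sum_{j\ne i}|\Delta_{ij}F|\le Cx_i$. Likewise,
$\sup_y|\Delta_i\hat H_t(y)|\le d_i/n$. For the summand $(k,l)$ of $A_t$, the set
$\cN_k\cup\{l\}$ takes the role of $\cN_k$. This gives
\[
 |\Delta_i(nA_t)|\le d_i+1,\qquad
 \sum_{j\ne i}|\Delta_{ij}(nA_t)|\le Cx_i+\frac Cn\sum_ko_k.
\]
Counting summands gives $|\Delta_i(nB_t)|\le3$ and $|\Delta_{ij}(nB_t)|\le C/n$.
Finally, the bounds on the derivatives of $\tilde\Psi$ yield
\[
 |\Delta_iW|\le Cn\|\Delta_i\bS\|,\qquad
 |\Delta_{ij}W|\le Cn\|\Delta_{ij}\bS\|+Cn\|\Delta_i\bS\|\,\|\Delta_j\bS\|,
\]
so $W$ is stable as well.
\end{proof}

\begin{lemma}[Berry--Esseen bound]\label{lem:BE}
If $F$ is stable and $\Var(F)>0$, then $d_{\mathrm K}(F)\le C\sqrt n/\Var(F)$.
\end{lemma}

\begin{proof}
Let $\varsigma^2=\Var(F)$, $\bar F=(F-\E F)/\varsigma$, $u_i=\Delta_iF$ and
$v_i=\E[u_i\mid\zeta_1,\dots,\zeta_i,\zeta_i']$. Exchanging $\zeta_i$ and
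$\zeta_i'$ changes the signs of $u_i$ and $v_i$, and it exchanges $\bar F$ with
$\bar F_i=\bar F-u_i/\varsigma$. Since $\sum_i\E[v_i\mid\zeta]=F-\E F$, every
Lipschitz function $g$ satisfies
\begin{equation}\label{eq:stein}
 \E[\bar Fg(\bar F)]=\frac1{2\varsigma}\sum_i\E\big[v_i(g(\bar F)-g(\bar F_i))\big].
\end{equation}
Put $M_1=\sum_iu_iv_i$ and $M_2=\sum_iu_i|v_i|$. Then $\E M_1=2\varsigma^2$ by
\eqref{eq:stein}, and $\E M_2=0$ by symmetry.

Fix $x$, and let $g$ be the bounded solution of
$g'(z)-zg(z)=\1\{z\le x\}-\Phi(x)$. By \cite[Lemma 2.3]{CGS}, $|g'|\le1$, and
$zg(z)$ is increasing and bounded by $1$ in modulus. Thus $g'=\psi_1-\psi_2$ with
nondecreasing functions $\psi_1,\psi_2$ bounded by $1$ in modulus. With
$\psi=\psi_1+\psi_2$,
\[
 \Big|g(\bar F)-g(\bar F_i)-g'(\bar F)\frac{u_i}\varsigma\Big|
 \le\frac{u_i}\varsigma\big(\psi(\bar F)-\psi(\bar F_i)\big).
\]
Insert this into \eqref{eq:stein} and use the exchange once more. We obtain
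\[
 |P(\bar F\le x)-\Phi(x)|
 \le\E\Big|1-\frac{M_1}{2\varsigma^2}\Big|+\frac{\E[\psi(\bar F)M_2]}{\varsigma^2}
 \le\frac{\sqrt{\Var(M_1)}+2\sqrt{\Var(M_2)}}{\varsigma^2}.
\]

It remains to show that both variances are at most $Cn$. We apply the
Efron--Stein inequality to $(\zeta,\zeta')$, using a third copy $\zeta''$.
Resampling $\zeta_j'$ affects only the $j$th summand of $M_1$ or $M_2$, and each
summand is bounded in $L^2$. So we only need to control the effect of replacing
$\zeta_j$ by $\zeta_j''$ on the summands $i\ne j$. Let $b_{ij}$ be the modulus of
the change in $u_i$, and put $b_{ii}=0$. The change in $v_i$ is at most
$\E[b_{ij}\mid\mathcal G_i]$, where
$\mathcal G_i=\sigma(\zeta_1,\dots,\zeta_i,\zeta',\zeta'')$.

By stability, the row and column sums of $(b_{ij})$ are bounded in $L^4$. The same
holds for the row sums $\rho_i$ and column sums $\kappa_j$ of
$\bar b_{ij}=b_{ij}+\E[b_{ij}\mid\mathcal G_i]$. For rows this is Jensen's
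inequality. For columns it is the dual form of Doob's inequality,
$\|\sum_i\E[b_{ij}\mid\mathcal G_i]\|_4\le4\|\sum_ib_{ij}\|_4$. The $i$th summand
changes by at most $a_i\bar b_{ij}$, where $a_i=|u_i|+|v_i|+\rho_i$, and
\[
 \sum_j\Big(\sum_ia_i\bar b_{ij}\Big)^2
 \le\sum_{i,j}\bar b_{ij}a_i^2\kappa_j
 \le\sum_{i,j}\bar b_{ij}(a_i^3+\kappa_j^3)
 =\sum_ia_i^3\rho_i+\sum_j\kappa_j^4.
\]
The right-hand side has expectation at most $Cn$.
\end{proof}

\bigskip\noindent
{\bf Step 2: H\'ajek representation.}
Let $\theta_t,\theta_t'$ be the partial derivatives of $\Psi$ with respect to
$a_t,b_t$ at $\E\bS$. Let $H_t(y)=\E\hat H_t(y)$, and define $g_t$ like $\hat g_t$
with $F_t$ in place of $\hat F_t$. From now on,
\begin{equation}\label{eq:phi}
 \varphi_t(\zz,\tilde\zz)=\theta_t\big(F_t(y^t)-F_t(\tilde y^t)\big)_+,\qquad
 h(\zz)=\sum_t\big(\theta_tH_t(y^t)+\theta_t'g_t(y^t)\big).
\end{equation}
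These deterministic functions are bounded by $C$. They depend on $n$, but are kept
fixed when we pass to subsamples. With neighbors taken within $I$, let
\[
 G(I)=\sum_t\sum_{k\in I}\varphi_t(\ZZ_k,\ZZ_{N_t(k)}),\qquad
 W^*(I)=G(I)+\sum_{k\in I}h(\ZZ_k),
\]
where $G(I)=0$ if $|I|\le1$. The statistic $W^*=W^*([n])$ is stable by Lemma
\ref{lem:stable}.

\begin{lemma}[H\'ajek representation]\label{lem:hajek}
We have $\Var(W-W^*)\le C$ and
\[
 \Big|\E A_t-\int H_t\de F_t\Big|\le\frac Cn,\qquad
 \|\hat H_t(Y_l^t)-H_t(Y_l^t)\|_s\le\frac{C_s}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Write $f^\circ=f-\int f\de F_t$. Since $nA_t=\sum_l\hat H_t(Y_l^t)$,
\begin{equation}\label{eq:Adec}
 nA_t=\sum_k\big(F_t(Y_k^t)-F_t(Y^t_{N_t(k)})\big)_+
 +\sum_lH_t^\circ(Y_l^t)+\sum_l(\hat H_t-H_t)^\circ(Y_l^t).
\end{equation}
We show that the last sum is bounded in $L^2$. For fixed $y$, let
$\hat H_{t,l}(y)=\E_l\hat H_t(y)$, and put $u_l=(\hat H_{t,l}-H_t)^\circ(Y_l^t)$.
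By Lemma \ref{lem:stable}, $\|\sup_y|\hat H_t-\hat H_{t,l}|\|_s\le C_s/n$, so it
suffices to bound $\sum_lu_l$. By \eqref{eq:burk},
$\sup_y\|\hat H_t(y)-H_t(y)\|_s\le C_s/\sqrt n$. As $\hat H_{t,l}$ is independent
of $Y_l^t$, this gives $\E u_l^2\le C/n$ and also the last assertion of the lemma.
Further, $\E_lu_l=0$, and $\|u_l-\E_ju_l\|_2\le C/n$ for $j\ne l$ by Lemma
\ref{lem:stable}. Hence
\[
 |\E u_lu_j|=|\E[(u_l-\E_ju_l)(u_j-\E_lu_j)]|\le C/n^2,
\]
and $\|\sum_lu_l\|_2\le C$. Taking expectations in \eqref{eq:Adec} now proves the
bound for $\E A_t$.

The statistic $B_t$ is a V-statistic with a bounded kernel, and its Hoeffding
decomposition gives $\Var(nB_t-\sum_kg_t(Y_k^t))\le C$. By Taylor's formula,
\[
 \big\|W-n\Psi(\E\bS)-n\nabla\Psi(\E\bS)\cdot(\bS-\E\bS)\big\|_2
 \le Cn\big(\E\|\bS-\E\bS\|^4\big)^{1/2}\le C.
\]
Together with \eqref{eq:Adec}, these bounds give $\Var(W-W^*)\le C$.
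\end{proof}

\bigskip\noindent
{\bf Step 3: Lower bound for the variance.}
Let $1\in I\subseteq[n]$ with $|I|\ge3$, and take neighbors within $I$. Let
$\cL(I)$ be the following set of labeled edges. For every $t$, it contains
$(t,1,N_t(1))$ and, for each $k$ with $N_t(k)=1$, the edges $(t,k,1)$ and
$(t,k,N_{t,2}(k))$. The cost of inserting observation $1$ is
\begin{equation}\label{eq:cost}
 \partial(I):=G(I)-G(I\setminus\{1\})=\sum_{(t,k,l)\in\cL(I)}\pm\varphi_t(\ZZ_k,\ZZ_l),
\end{equation}
with the plus sign exactly if $1\in\{k,l\}$. Put $\Gamma=m(4\gamma+5)$. Lemma
\ref{lem:deg} gives $\E|\cL(I)|\le\Gamma$ and $\|\partial(I)\|_s\le C_s$.

\begin{lemma}[Persistence of neighborhoods]\label{lem:persist}
Suppose that the $\ZZ_k$ are independent, with one common law for $k\in I$ and a
possibly different common law for $k\in[n]\setminus I$. Let $\ell=|I|$.
\begin{enumerate}[(i)]
\item For $j\notin I$, $P(\cL(I\cup\{j\})\ne\cL(I))\le\Gamma/\ell$.
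\item If $\cE$ belongs to $\mathcal F_I=\sigma(\ZZ_k,V_{kl}:k,l\in I)$ and
$P(\cE)\ge u\ge2\Gamma/\ell$, then
\[
 P\big(\cE\cap\{\cL([n])=\cL(I)\}\big)\ge u\exp\Big(-\frac{2\Gamma n}{u\ell}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Here $N_t$ and $N_{t,2}$ refer to the subsample $I$. Say that $j\notin I$
\emph{interferes} if, for some $t$, one of the following holds:
\begin{enumerate}[(a)]
\item $j$ precedes $N_t(1)$ in the $t$-order of $1$;
\item $1$ precedes all other elements of $I$ in the $t$-order of $j$;
\item $j$ precedes $N_{t,2}(k)$ in the $t$-order of some $k\in I$ with $N_t(k)=1$.
\end{enumerate}
Adding any set of non-interfering indices leaves $\cL(I)$ unchanged. Indeed, $1$
keeps its nearest neighbor, each $k$ with $N_t(k)=1$ keeps its first two
neighbors, and no other index has $1$ as its nearest neighbor afterwards.

Let $\mathcal M\subseteq I$ contain, for every $t$, the nearest neighbor of $j$ in
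$I$, as well as $k$ and $N_t(k)$ for each $k\in I$ that has $j$ among its two
nearest neighbors in $I\cup\{j\}$. If $j$ interferes, then $1\in\mathcal M$. By
Lemma \ref{lem:deg}, $\E|\mathcal M|\le m(1+4(\gamma+1))=\Gamma$. All elements of
$I$ are equally likely to lie in $\mathcal M$, so $j$ interferes with probability
at most $\Gamma/\ell$. This proves (i).

Given $\mathcal F_I$, the indices $j\notin I$ interfere independently, with a
common probability $\rho$. We have $\E[\rho\mid\cE]\le\Gamma/(u\ell)\le1/2$. By
Jensen's inequality, the probability in (ii) is at least
\[
 \E[\1_\cE(1-\rho)^n]\ge u\Big(1-\frac\Gamma{u\ell}\Big)^n
 \ge u\exp\Big(-\frac{2\Gamma n}{u\ell}\Big).\qedhere
\]
\end{proof}

The next lemma applies to every Borel set, however irregular. This is why no
smoothness assumption is needed.

\begin{lemma}[All neighbors in one set]\label{lem:cell}
Let $\eta>0$, and let $E$ be a Borel set with $P(\ZZ\in E)\ge\eta$. Let $\Omega_E$
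be the event that $|\cL([n])|\le2\Gamma$ and that $\ZZ_k,\ZZ_l\in E$ for all
$(t,k,l)\in\cL([n])$. If $n$ exceeds a constant depending only on $\eta,p,q$, then
$P(\Omega_E)\ge(\eta/4)e^{-8\Gamma/\eta}$.
\end{lemma}

\begin{proof}
Let $I=\{k\in[n]:\ZZ_k\in E\}$. For large $n$, with probability at least $\eta/2$
we have $1\in I$ and $|I|\ge\eta n/2$. Condition on such a value of $I$. The
observations then satisfy the hypothesis of Lemma \ref{lem:persist}, and
$\cE=\{|\cL(I)|\le2\Gamma\}$ has probability at least $1/2$ by Markov's
inequality. Apply Lemma \ref{lem:persist}(ii) with $u=1/2$.
\end{proof}

\begin{lemma}[Positive mean]\label{lem:mean}
Under \eqref{eq:class}, $\E G([n])\ge cn$.
\end{lemma}

\begin{proof}
We have $\E G([n])=n\sum_t\theta_t\int H_t\de F_t$. By Lemma \ref{lem:hajek}, it
suffices to bound $\sum_t\theta_t\E A_t$ from below. With $(a,b)=\E\bS$, formula
\eqref{eq:Psi} and $Q_\sigma^-\le q/b_0$ give
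\begin{equation}\label{eq:euler}
 \sum_t\theta_ta_t=\frac{\mathrm d}{\mathrm dx}\Psi(xa,b)\Big|_{x=1}
 =\sum_\sigma w_\sigma\frac{Q_\sigma^+}{(1+Q_\sigma^-)^2}
 \ge c\sum_\sigma w_\sigma\sum_{t\in\cT_\sigma^+}a_t.
\end{equation}
The denominator in \eqref{eq:T} is at least $1$, so
$\delta\le1-T^w\le\sum_\sigma w_\sigma\sum_{t\in\cT_\sigma^+}(1-\xi(Y^t,\ZZ^t))$.
Hence there are $\sigma$ and $t\in\cT_\sigma^+$ with $w_\sigma\ge\delta/m$ and
$1-\xi(Y^t,\ZZ^t)\ge\delta/m$. It remains to show that $\int H_t\de F_t\ge c$ for
this $t$.

Let $\pi_y(\zz)=P(Y^t\ge y\mid\ZZ^t=\zz^t)$ and $\eta=\delta^4/(48m)$. By
\eqref{eq:bstar},
\[
 \int\E[\pi_y(\ZZ)(1-\pi_y(\ZZ))]\de F_t(y)=b_t^*\,(1-\xi(Y^t,\ZZ^t))\ge3\eta.
\]
For $E_y=\{\pi_y(1-\pi_y)\ge\eta\}$, it follows that
$\int P(\ZZ\in E_y)\de F_t(y)\ge2\eta$. So $P(\ZZ\in E_y)\ge\eta$ on a set of $y$
of $F_t$-measure at least $\eta$. Fix such a $y$. Conditioning on all predictors
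$\ZZ_k^t$ and on the tie-breaking variables gives
\[
 H_t(y)=\E\big[\pi_y(\ZZ_1)(1-\pi_y(\ZZ_{N_t(1)}))\big]\ge\eta^2P(\Omega_{E_y})\ge c
\]
by Lemma \ref{lem:cell}. Integration over $y$ completes the proof.
\end{proof}

Put $D_i=W^*-W^*([n]\setminus\{i\})$, so that $D_1=\partial([n])+h(\ZZ_1)$ and
$\|D_1\|_s\le C_s$.

\begin{lemma}[Averaged insertion cost]\label{lem:avg}
The statistic $\sum_iD_i$ is stable, and $\Var(\E_1D_1)\le C/\sqrt n$.
\end{lemma}

\begin{proof}
Stability follows from Lemma \ref{lem:stable} and
\[
 \sum_iD_i=\sum_k\Big(h(\ZZ_k)+\sum_t\big(2\varphi_t(\ZZ_k,\ZZ_{N_{t,1}(k)})
 -\varphi_t(\ZZ_k,\ZZ_{N_{t,2}(k)})\big)\Big).
\]
Hence $\Var(\sum_iD_i)\le Cn$, and $\Cov(D_1,D_2)\le C/n$ by exchangeability. Let
$\tilde D_1$ be the analogue of $D_1$ in the sample $[n]\setminus\{2\}$, and
$\tilde D_2$ the analogue of $D_2$ in $[n]\setminus\{1\}$. By (P),
$\Var(\E_1\tilde D_1)=\Cov(\tilde D_1,\tilde D_2)$. By Lemma \ref{lem:persist}(i),
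the pairs $(D_1,D_2)$ and $(\tilde D_1,\tilde D_2)$ agree outside an event of
probability at most $C/n$. All four variables are bounded in $L^4$. By the
Cauchy--Schwarz inequality, the two covariances therefore differ by at most
$C/\sqrt n$, and $\E(D_1-\tilde D_1)^2\le C/\sqrt n$. The claim follows from
$\Var(\E_1D_1)\le2\Var(\E_1\tilde D_1)+2\E(D_1-\tilde D_1)^2$.
\end{proof}

For $j\ge1$, let $n\nu_j$ be the total variance of the components of order $j$ in
the Hoeffding decomposition of $W^*$ with respect to $\zeta$. Then
$\sum_j\nu_j=\Var(W^*)/n$ and, for $r\ge1$,
\begin{equation}\label{eq:beta}
 \beta_r:=\sum_j\binom jr\nu_j
 =\frac1n\sum_{|I|=r}\Big\|\prod_{i\in I}(1-\E_i)W^*\Big\|_2^2.
\end{equation}
Since $W^*([n]\setminus\{1\})$ does not involve $\zeta_1$,
\begin{equation}\label{eq:beta1}
 \beta_1=\E(D_1-\E_1D_1)^2=\Var(D_1)-\Var(\E_1D_1).
\end{equation}

\begin{proposition}[Non-degeneracy]\label{prop:lower}
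Under \eqref{eq:class}, $\Var(W^*)\ge cn$.
\end{proposition}

\begin{proof}
We have $\beta_1\le C$, and
$\beta_2=(4n)^{-1}\sum_{i<j}\E(\Delta_{ij}W^*)^2\le C$ by stability. The
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:reverse}
 \beta_1^2\le\Big(\sum_j\nu_j\Big)\Big(\sum_jj^2\nu_j\Big)
 =\frac{\Var(W^*)}n\,(\beta_1+2\beta_2).
\end{equation}
By \eqref{eq:beta1} and Lemma \ref{lem:avg}, it thus suffices to prove
$\Var(D_1)\ge c$.

Fix a constant $\varepsilon>0$ with $\E G([n])\ge\varepsilon n$, as provided by
Lemma \ref{lem:mean}. We have $|G([\ell])|\le C\ell$ and, by exchangeability,
$\E G([\ell])-\E G([\ell-1])=\E\partial([\ell])$. Telescoping from
$\ell=\lfloor\varepsilon n/(2C)\rfloor$ to $n$ yields an $\ell\in[cn,n]$ with
$\E\partial([\ell])\ge\varepsilon/2$. Since
\[
 \E\partial([\ell])\le\varepsilon/4
 +\|\partial([\ell])\|_2\,P(\partial([\ell])\ge\varepsilon/4)^{1/2},
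\]
we obtain $P(\partial([\ell])\ge\varepsilon/4)\ge c$. Lemma \ref{lem:persist}(ii)
and \eqref{eq:cost} transfer this to the full sample:
\[
 P(\partial([n])\ge\varepsilon/4)\ge c.
\]

Choose a constant $\tau>0$ with $(1+2\Gamma\max_t|\theta_t|)\tau\le\varepsilon/8$.
Partition $\R^{p+q}$ into at most $C$ Borel sets, on each of which $h$ and all the
functions $\zz\mapsto F_t(y^t)$ vary by at most $\tau$. One of these sets, $E$,
satisfies $P(\ZZ_1\in E,\ \partial([n])\ge\varepsilon/4)\ge c$. With
$h_E=\inf_Eh$, this implies
\[
 P(D_1\ge h_E+\varepsilon/4)\ge c.
\]
It also implies $P(\ZZ\in E)\ge c$, so $P(\Omega_E)\ge c$ by Lemma \ref{lem:cell}.
On $\Omega_E$, we have $h(\ZZ_1)\le h_E+\tau$, and each of the at most $2\Gamma$
summands of $\partial([n])$ in \eqref{eq:cost} is at most $\tau\max_t|\theta_t|$
in modulus. Therefore
\[
 P(D_1\le h_E+\varepsilon/8)\ge c.
\]
The last two displays give $\Var(D_1)\ge c$.
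\end{proof}

\bigskip\noindent
{\bf Step 4: Conclusion.}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:stable} gives $\Var(W)\le Cn$. Lemma \ref{lem:hajek} and
Proposition \ref{prop:lower} give $\Var(W)\ge cn$. Hence
$d_{\mathrm K}(W)\le C/\sqrt n$ by Lemma \ref{lem:BE}. By \eqref{eq:trunc}, all
three bounds carry over to $n(1-T_n^w)$. Finally, $d_{\mathrm K}$ is invariant
under non-constant affine maps.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The first condition in \eqref{eq:class} holds for small $\delta$ because the $Y_i$
are non-degenerate. In case (i), $T(\YY_\sigma,\XX)<1$ for every $\sigma$ by
\cite[Theorem 2.1]{AF}, so Theorem \ref{thm:main} applies.

In case (ii), let $t\in\cT^+:=\bigcup_\sigma\cT_\sigma^+$. Then
$\xi(Y^t,\ZZ^t)=1$. By \cite[Theorem 2.2]{AC}, $\xi_n\to\xi$ almost surely for
every distribution with a non-degenerate response. Hence $\E A_t\to0$. By
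\eqref{eq:Psi}, it follows that $\theta_t\to0$ for $t\notin\cT^+$ and
$\theta_t'\to0$ for all $t$. For $t\in\cT^+$, put
\[
 \varepsilon_{n,r}=\E\big(F_t(Y_1^t)-F_t(Y^t_{N_{t,r}(1)})\big)_+.
\]
Lemma \ref{lem:hajek} gives $\varepsilon_{n,1}=\int H_t\de F_t\to0$. Consequently
$\E|h(\ZZ_1)|\to0$.

Let $\ell=\lceil n/2\rceil$. The event $\{N_{t,1}(1)>\ell\ge N_{t,2}(1)\}$ has
probability tending to $1/4$ and, by exchangeability, is independent of
$(\ZZ_1,\ZZ_{N_{t,2}(1)})$. On this event, $N_{t,2}(1)$ is the nearest neighbor of
$1$ within $[\ell]$. So $\varepsilon_{n,2}\le5\varepsilon_{\ell,1}$ for large $n$,
and $\varepsilon_{n,2}\to0$. By \eqref{eq:cost} and exchangeability,
\[
 \E|\partial([n])|\le\sum_t\Big(2\E|\varphi_t(\ZZ_1,\ZZ_{N_{t,1}(1)})|
 +\E|\varphi_t(\ZZ_1,\ZZ_{N_{t,2}(1)})|\Big)\to0.
\]
Thus $D_1\to0$ in $L^1$, and also in $L^2$ because it is bounded in $L^4$. Now
\eqref{eq:burk} gives $\Var(W^*)=o(n)$. Lemma \ref{lem:hajek} and
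\eqref{eq:trunc} complete the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $Y_1=\dots=Y_q$ be Bernoulli$(1/2)$ and independent of $\XX$, which is uniform
on a cube of diameter less than $1$. Then $T^w=0$. Let $n_1$ be the number of
observations with response $1$, and let $M\le n$ count those among them whose
$\XX$-nearest neighbor has response $0$. If $2\le n_1\le n-2$, then $A_t=0$
whenever $\ZZ^t$ contains a response. In that case, with $\chi=(2n_1-n)/\sqrt n$,
\[
 F:=\frac n4(1-T_n^w)=\frac{n^2M}{4n_1(n-n_1)}=\frac M{1-\chi^2/n}.
\]
For large $n$, the event $\{|\chi|\le1/16\}$ has probability at least $1/32$, and
on it $F\in\mathbb Z+[0,1/128]$. Theorem \ref{thm:main} gives $\Var(F)\asymp n$.
By Chebyshev's inequality, $F$ therefore lies with probability at least $1/64$ in
a fixed union of $O(\sqrt n)$ intervals $[j,j+1/128]$, $j\in\mathbb Z$. The normal
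law with the same mean and variance gives mass $1/128+o(1)$ to the whole of
$\mathbb Z+[0,1/128]$. So the two laws differ by at least $c/\sqrt n$ on one of
these intervals.
\end{proof}

\section{Proof of Theorem \ref{thm:var}}\label{sec:proofvar}

We keep the notation of Section \ref{sec:proof}. The quantities $\lambda_I$ and
$J_r$ now refer to the deterministic functions \eqref{eq:phi}. Let
$I'\subseteq[n]$. By telescoping, the contribution of $(t,k)$ to
$G([n]\setminus I')$ is
\[
 \sum_{r=0}^{n-1}e_{t,r}(k)\big(\1\{\cK_{t,r}(k)\subseteq I'\}
 -\1\{\{k\}\cup\cK_{t,r}(k)\subseteq I'\}\big).
\]
Thus $W^*([n]\setminus I')=W^*+\sum_{\emptyset\ne I\subseteq I'}\lambda_I$, and
M\"obius inversion gives
\[
 \lambda_I=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}W^*([n]\setminus I').
\]
In particular, $\lambda_{\{i\}}=-D_i$. The operator $\prod_{i\in I}(1-\E_i)$
annihilates every term with $I'\ne\emptyset$. So $W^*$ may be replaced by
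$\lambda_I$ in \eqref{eq:beta}. The $\E_i$ are commuting orthogonal projections,
and hence, for $2\le r\le n$,
\begin{equation}\label{eq:Jbias}
 0\le\E J_r-\beta_r\le\frac1n\sum_{|I|=r}\sum_{i\in I}\|\E_i\lambda_I\|_2^2
 =\frac rn\binom nr\|\E_1\lambda_{[r]}\|_2^2.
\end{equation}

\bigskip\noindent
{\bf Step 1: Euler summation.}
By \eqref{eq:lambda},
$\sum_{I\ni i,\,|I|=r}|\lambda_I|\le C\sum_t(1+\deg_{t,r}(i))$. Lemma
\ref{lem:deg} therefore gives, for $2\le r\le n$,
\[
 \beta_r\le\E J_r\le\frac1{nr}\sum_i\E\Big(\sum_{I\ni i,\,|I|=r}|\lambda_I|\Big)^2\le Cr.
\]
Recall also that $\beta_1\le C$. Consider the polynomial
\[
 f(x)=\sum_j\nu_j\big(1-(1-x)^j\big)=\sum_{r\ge1}(-1)^{r+1}\beta_rx^r,
 \qquad f(1)=\frac{\Var(W^*)}n.
\]
For complex $x$ with $|1-x|\le\sqrt2$,
\[
 |f(x)|\le\sum_j\nu_j(1+2^{j/2})=2f(1)+\sum_{r\ge1}\beta_r(\sqrt2-1)^r\le C.
\]
The map $x=z/(2-z)$ sends the disc $|z|\le\sqrt2$ onto the disc $|1-x|\le\sqrt2$,
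and it fixes $1$. By Cauchy's estimate, the $k$th Taylor coefficient of
$f(z/(2-z))$ at $0$ is at most $C2^{-k/2}$ in modulus. Moreover, $(z/(2-z))^r$ is
the generating function of the time of the $r$th success in fair coin tossing. Its
coefficients of order at most $K$ thus sum to $\omega_r$ if $r\le K$, and to $0$
otherwise. Truncating the Taylor series at order $K$ and setting $z=1$ gives
\begin{equation}\label{eq:eulersum}
 \Big|\frac{\Var(W^*)}n-\sum_{r=1}^K(-1)^{r+1}\omega_r\beta_r\Big|
 \le C2^{-K/2}\le\frac C{\sqrt n}.
\end{equation}

\bigskip\noindent
{\bf Step 2: Bias of $J_r$ for $r\le K$.}
We have $\E J_1=\Var(D_1)-\Var(\bar\lambda)$. By \eqref{eq:beta1} and Lemma
\ref{lem:avg}, $|\E J_1-\beta_1|\le C/\sqrt n$.

Let $\Theta=K+\max_{t,i}\deg_{t,K+2}(i)$, with degrees taken in the sample
$[n+1]$. Lemma \ref{lem:deg} gives $\E e^\Theta\le n^C$, so
$\|\Theta\|_s\le C_s\log n$. In every sample obtained from $[n+1]$ by deleting at
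most two indices, $|\lambda_I|\le C\Theta$ for $1\le|I|\le K$.

Let $2\le r\le K$, and let $\lambda_I^{(j)}$ be computed from the sample
$[n+1]\setminus\{j\}$. There are $(n+1)r\binom nr$ triples $(I,i,j)$ with
$I\subset[n+1]$, $|I|=r-1$ and distinct $i,j\in[n+1]\setminus I$. By (P) and
exchangeability, the right-hand side of \eqref{eq:Jbias} equals
\[
 \frac1{n(n+1)}\,\E\sum_{(I,i,j)}\lambda^{(j)}_{I\cup\{i\}}\lambda^{(i)}_{I\cup\{j\}}.
\]
For a nonzero summand, each of $I\cup\{i\}$ and $I\cup\{j\}$ is contained in one
of the sets $\{k\}\cup\cK_{t,r+1}(k)$ of the sample $[n+1]$. There are at most
$m(n+1)$ such sets, each with $r+2$ elements. This leaves at most $Cn\Theta^3$
choices for $(I,i)$. Given $I$, the index $j$ must share such a set with $\min I$,
which leaves at most $C\Theta^2$ choices. The sum is therefore at most
$Cn\Theta^7$ in modulus, and $|\E J_r-\beta_r|\le C(\log n)^7/n\le C/\sqrt n$.

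\bigskip\noindent
{\bf Step 3: Fluctuations and plug-in error.}
Let $r\le K$. Deleting observation $i$ removes the term $h(\ZZ_i)$ from
\eqref{eq:lambda} if $r=1$. Otherwise it affects only the terms $(t,k)$ with
$i\in\{k\}\cup\cK_{t,r+1}(k)$. So at most $C\Theta$ of the $\lambda_I$ with
$|I|=r$ change, and $\sum_{|I|=r}\lambda_I^2$ changes by at most $C\Theta^2$. By
\eqref{eq:burk},
\[
 \|J_r-\E J_r\|_s\le C_s\frac{\log^2n}{\sqrt n}.
\]
For $r=1$, we have also used $|\E\bar\lambda|\le C$ and
$\|\bar\lambda-\E\bar\lambda\|_s\le C_s/\sqrt n$, which follows from Lemma
\ref{lem:avg}.

We may compute $\hat\theta_t,\hat\theta_t'$ from $\tilde\Psi$ instead of $\Psi$.
This changes $\hat v_n$ only on an event of probability at most $Ce^{-cn}$, and
both versions are at most $n^C$. The functions \eqref{eq:hat} are then bounded by
$C$. Moreover, the variables
\[
 \hat\theta_t-\theta_t,\quad\hat\theta_t'-\theta_t',\quad\sup|\hat F_t-F_t|,\quad
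 \sup|\hat g_t-g_t|,\quad\hat H_t(Y_k^t)-H_t(Y_k^t)
\]
all have $L^s$ norm at most $C_s/\sqrt n$. For the first two, use the stability of
$n\bS$. For the third, use the Dvoretzky--Kiefer--Wolfowitz inequality. The fourth
is at most $C\sup|\hat F_t-F_t|$, and the last is covered by Lemma
\ref{lem:hajek}. By \eqref{eq:lambda},
\[
 |\hat J_r-J_r|\le C\Theta\Big(\max_t\sup|\hat\varphi_t-\varphi_t|
 +\frac1n\sum_k|\hat h(\ZZ_k)-h(\ZZ_k)|\Big),
\]
so $\|\hat J_r-J_r\|_s\le C_s(\log n)/\sqrt n$.

Altogether, $\|\hat J_r-\beta_r\|_s\le C_s(\log n)^2/\sqrt n$ for $r\le K$. Lemma
\ref{lem:hajek} and \eqref{eq:trunc} give
$|\Var(W^*)/n-n\Var(T_n^w)|\le C/\sqrt n$. Summing over $r$ and using
\eqref{eq:eulersum} proves the first assertion of Theorem \ref{thm:var}.

For the second, apply Markov's inequality with a large $s$ and use
$n\Var(T_n^w)\ge c$. Outside an event of probability at most
$C_\varepsilon/\sqrt n$, the ratio $\hat v_n/(n\Var(T_n^w))$ is within
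$n^{-1/2+\varepsilon}$ of $1$. Since $\sup_x|\Phi((1+u)x)-\Phi(x)|\le C|u|$ for
$|u|\le1/2$, the assertion follows from Theorem \ref{thm:main}.\qed

\section{Discussion}

Absence of perfect dependence is the exact condition for $T_n$ and
$\overline T_n$ to have non-degenerate normal fluctuations of order $n^{-1/2}$.
The approximation holds uniformly and at the optimal rate, and the variance can be
estimated in the same generality.

As in \cite{AF,LH}, the statistics are centered at their expectations. Centering
at $T^w$ adds at most $C\sqrt n\,|\E T_n^w-T^w|$ to the bound in Theorem
\ref{thm:main}. Confidence intervals for $T^w$ itself therefore require control of
the bias, for which we refer to \cite[Proposition 3.7]{AF} and \cite{ACH}. Our
constants are too large for numerical use, and we have not studied $\hat v_n$ in
small samples. Finally, the variance argument does not cover the conditional
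coefficient of \cite{AC}. That statistic is homogeneous of degree zero in the
$A_t$, so the derivative corresponding to \eqref{eq:euler} vanishes.

\end{document}
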